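# Fractional second order regret in communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret in a communicating Markov decision process $M$ is $K(M)\log T+o(\log T)$. We ask how small the remainder can be for learners that have a finite-time gap-dependent guarantee. In multi-armed bandits, it is of order $\log\log T$. We give a model with two states and three state-action pairs whose optimal regret is $K(M)\log T+(\kappa+o(1))(\log T)^{1/3}$, with $\kappa>0$ explicit. More generally, under the assumptions of the first order result, each of the exponents $\frac13,\frac25,\frac37,\dots$ occurs, with lower and upper bounds that match in the constant. If transitions may be restricted to arbitrary closed sets, every exponent in $(0,\frac12]$ occurs. The exponent measures how flat the Kullback-Leibler divergence is around the closest confusing model.

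## 1. Introduction

A learner is at home, where it can collect a fair reward for as long as it likes. Home has a door. Behind it lies a Markov chain that the learner cannot steer, and that eventually brings it back. Staying is better, but the learner must go out often enough to rule out that the chain pays more. We measure the cost of doing so by the **regret**
$$\mathrm{Reg}(T;M):=Tg^*(M)-\mathbb E\sum_{t=1}^T R_t,$$
where $g^*(M)$ is the optimal gain of the model $M$ and $R_t$ is the reward at time $t$.

The first order behavior of the regret is settled. Extending Lai and Robbins (1985), Boone and Maillard (2025) proved a lower bound $K(M)\log T+o(\log T)$ for consistent learners in communicating models. Boone (2025) matched it with the algorithm ECoE\*, leaving the size of the remainder open. Neighboring problems suggest two scales. In bandits, the remainder is of order $\log\log T$ (Honda and Takemura, 2015; Garivier, Ménard and Stoltz, 2019). In sequential testing, a square root correction appears when several alternatives are equally close (Dragalin, Tartakovsky and Veeravalli, 2000), which here would be $\sqrt{\log T}$.

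We show that Markov decision processes have infinitely many scales in between. For every $k\ge2$, there is a model covered by the theorem of Boone (2025) where the best regret of a uniformly consistent learner (Definition 1) is
$$K(M)\log T+(\kappa+o(1))\,(\log T)^{\frac{k-1}{2k-1}},\qquad \kappa>0.$$
The reason is that the gain is not linear in the model. The set of models to be rejected is therefore not convex, and its closest point can be a degenerate minimum of any even order.

Fractional rates caused by degenerate minima are known for Curie-Weiss models (Ellis and Newman, 1978) and for Fréchet means (Eltzner and Huckemann, 2019). From Ellis and Newman we borrow the idea of raising the order of a minimum by matching moments. Our estimate of crossing times follows the method of nonlinear renewal theory (Lai and Siegmund, 1979).

## 2. Preliminaries

**General notations.** We write $\mathrm{kl}(p,u)$ for the divergence between Bernoulli laws and $|x|$ for the $\ell^1$ norm. The positive constants $c,C$ may change from line to line and never depend on $T$. An **outcome** $o\in\mathcal O$ is a reward together with a next state. Its probability at the state-action pair $z\in\mathcal Z$ is $M(o|z)$.

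### 2.1 Product spaces with one door

**Assumption 1.** The pair space is finite. Rewards are Bernoulli and independent of transitions. The ambient space $\mathcal M$ consists of the communicating models whose mean rewards lie in $(0,1)$ and whose transition law at each pair $z$ lies in a given closed set $\mathcal P_z$.

The space is **strong** if every $\mathcal P_z$ is a singleton or the whole simplex. This is the setting of the main theorem of Boone (2025).

**Assumption 2.** The initial state, called **home**, has two actions, *stay* and *go*. The action *stay* is a known self-loop. Every other state has a single action.

Both assumptions hold throughout. Playing $b$ at home starts a **$b$-excursion**, which ends when the state is home again. Its length has exponential tails. Let $\mathcal Z_b$ be the set of pairs that it visits with positive probability. As models are communicating, $\mathcal Z_{\rm go}$ contains every pair except *stay*.

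Let $g_b(M)$ be the gain of always playing $b$, and let $\Delta_g:=|g_{\rm go}-g_{\rm stay}|$ be the **gain gap**. Gains, visit probabilities and expected times to reach home are continuous on $\mathcal M$.

The expected reward of a $b$-excursion is $g_b$ times its expected length. Letting the last excursion finish, we obtain
$$\mathrm{Reg}(T;M)=\Delta_g(M)\,\mathbb E\big[\text{total length of sub-optimal excursions started by time }T\big]+O(1),\tag{1}$$
uniformly on compact subsets of $\mathcal M$. In particular, the regret is bounded when $\Delta_g=0$.

### 2.2 The first order constant and critical models

Fix $M$ with $\Delta_g(M)>0$ and let $a$ be its sub-optimal action. Put $\Sigma:=\{(z,o):z\in\mathcal Z_a,\ M(o|z)>0\}$. Let $X\in\mathbb N^\Sigma$ count the occurrences of each $(z,o)$ in one $a$-excursion, and put $\bar x:=\mathbb EX$ and $\Delta:=\Delta_g(M)|\bar x|$. If $N$ is the number of $a$-excursions started by time $T$, then (1) reads
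$$\mathrm{Reg}(T;M)=\Delta\,\mathbb EN+O(1).\tag{2}$$

An **alternative** is a model $v\in\mathcal M$ that equals $M$ outside $\mathcal Z_a$ and has $g_a(v)\ge g^*(M)$. For $x\in\mathbb R_+^\Sigma$, with $0\cdot\infty=0$, define
$$\ell(v):=\Big(\log\frac{M(o|z)}{v(o|z)}\Big)_{(z,o)\in\Sigma},\qquad D(v):=\langle\ell(v),\bar x\rangle,\qquad I(x):=\inf_{v\text{ alternative}}\langle\ell(v),x\rangle,$$
and put $D_*:=I(\bar x)$. We use two elementary facts.

**Raising rewards.** This device appears, in another form, in the continuity proofs of Boone (2025). For $\theta\in[0,1)$, let $v^\theta$ be the model $v$ with every mean reward $r$ on $\mathcal Z_a$ replaced by $r+\theta(1-r)$. Then
$$g_a(v^\theta)=g_a(v)+\theta(1-g_a(v)),\qquad \ell(v^\theta)\le\ell(v)-\log(1-\theta)\ \text{ coordinatewise}.\tag{3}$$
In particular, $M^\theta$ is an alternative with finite $\ell$ when $\theta$ is close to $1$.

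**Compactness.** The coordinates of $\ell$ are bounded below. So, for $x$ near $\bar x$, an upper bound on $\langle\ell(v),x\rangle$ forces $v(o|z)\ge c$ on $\Sigma$. The alternatives satisfying these inequalities form a compact set $\mathcal V$, on which $\ell$ is Lipschitz. Thus, for $x$ near $\bar x$, the infimum $I(x)$ is attained, and all its minimizers lie in $\mathcal V$. It follows that $D_*>0$. The function $I$ is concave, positively homogeneous, and Lipschitz on a cone around $\bar x$.

The minimizers of $D$ are the **critical models**, in the terminology of Boone (2025). We fix one, denoted $v_*$, and write $\ell_*:=\ell(v_*)$.

The constant $K(M)$ is the infimum of $\sum_z\mu(z)(g^*-r(z))$ over the invariant measures $\mu$ such that $\sum_z\mu(z)\mathrm{KL}(M(z)\|v(z))\ge1$ for every confusing model $v$. Here, invariant measures are the non-negative combinations of the expected visit vectors of the two kinds of excursions. Confusing models are the alternatives with $\ell(v)$ finite and $g_a(v)>g^*(M)$. By (3), this strict inequality does not affect the infimum of $D$. Hence
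$$K(M)=\Delta/D_*.$$

### 2.3 Uniformly consistent learners

**Definition 1.** A learner is **uniformly consistent** if, for every compact $\mathcal K\subseteq\mathcal M$, there is $C$ such that
$$\mathrm{Reg}(T;M)\le C\big(\log T/\Delta_g(M)\big)^C$$
for all $T\ge3$ and all $M\in\mathcal K$ with $\Delta_g(M)>0$.

This is a weak form of the usual finite-time gap-dependent bound. It is also a weak form of the condition under which Garivier, Ménard and Stoltz (2019) obtain second order lower bounds for bandits. Plain consistency is not enough for that purpose: it tolerates error probabilities $T^{-1+o(1)}$, so it only constrains the regret up to $o(\log T)$.

## 3. From the shape of $I$ to the second order regret

A learner can stop exploring once $I$, evaluated at its observed counts, reaches about $\log T$. The counts fluctuate and $I$ is concave, so fluctuations delay this moment on average. This section shows that the delay is exactly the second order regret.

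### 3.1 An index learner

We use a version of KL-UCB (Cappé et al., 2013) with mixture confidence sets (Robbins, 1970). Consider the outcomes observed on $\mathcal Z_b$ before time $t$. Let $L_b(t;v)$ be their likelihood under $v$. Let $Q_b(t)$ be their probability under Laplace's rule, which predicts $o$ at $z$ with probability $(N(z,o)+1)/(N(z)+|\mathcal O|)$ given the current counts. With $\Gamma(t):=(t+2)\log^2(t+2)$, put
$$\mathcal C_b(t):=\{v\in\mathcal M:Q_b(t)\le\Gamma(t)L_b(t;v)\}.$$
At home, the **index learner** plays an action $b$ maximizing $\sup\{g_b(v):v\in\mathcal C_b(t)\}$, where $\sup\emptyset=0$. It depends on $\mathcal M$ only.

### 3.2 The second order term

Define the convex, non-negative function
$$J(\delta):=\langle\ell_*,\bar x+\delta\rangle-I(\bar x+\delta).$$
Let $G$ be a centered Gaussian vector with the covariance of $X$.

**Theorem 1 (Second order regret).** *The index learner is uniformly consistent. Moreover, suppose that*
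$$J(\delta)=H(\delta)+o(|\delta|^\beta)\quad\text{as }\delta\to0,\tag{4}$$
*where $1\le\beta<2$ and $H$ is continuous and positively homogeneous of degree $\beta$. Put $\alpha:=1-\beta/2$ and $\kappa:=K(M)D_*^{-\alpha}\,\mathbb EH(G)$. Then every uniformly consistent learner satisfies*
$$\mathrm{Reg}(T;M)\ge K(M)\log T+(\kappa+o(1))(\log T)^\alpha,$$
*and the index learner achieves equality.*

The proof is in Appendix A. When the conclusion holds with $\kappa>0$, we say that $M$ has **second order exponent** $\alpha$.

**Corollary 2.** *The index learner has regret $K(M)\log T+O(\sqrt{\log T})$ at every $M\in\mathcal M$. If $M$ has two critical models with the same support as $M$, its second order exponent is $\frac12$.*

*Proof.* Models with $\Delta_g=0$ are covered by (1). Otherwise, $J$ is convex and finite near $0$, so (4) holds with $\beta=1$ and $H$ its directional derivative.

If $v_*$ and $v$ are two such critical models, then $H(\delta)\ge\max\{0,\langle\ell_*-\ell(v),\delta\rangle\}$. The variable $\langle\ell_*-\ell(v),X\rangle$ is the log-likelihood ratio of two different laws on the same set of excursions. It is therefore not constant, and $\mathbb EH(G)>0$. ∎

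### 3.3 Flat valleys

Smaller exponents appear when the critical model is unique but lies in a flat valley. We use mean rewards and transition probabilities as coordinates. In these coordinates, $D$ is strongly convex over models with the same support as $M$.

**Proposition 3 (Valleys).** *Let $\mathcal U$ be a set of alternatives with the same support as $M$, containing a minimizer of $I(x)$ for every $x$ near $\bar x$. Let $q>2$ and $m:\mathcal U\to\mathbb R$. Assume that:*

1. *$D(v)\ge D_*+c|m(v)|^q$ on $\mathcal U$;*
2. *for $m$ near $0$, the set $\{v:m(v)=m\}$ is convex and $D$ attains its minimum there at $\gamma(m)$, where $\gamma$ is $C^1$ and $\gamma'(0)\ne0$;*
3. *$D(\gamma(m))=D_*+(A+o(1))|m|^q$ with $A>0$.*

*Then $M$ has second order exponent $\frac{q-2}{2q-2}$. More precisely, (4) holds with*
$$\beta=\frac q{q-1},\qquad H(\delta)=\frac{(qA)^{1-\beta}}{\beta}\,|\langle\dot\ell,\delta\rangle|^\beta,\qquad \dot\ell:=\frac{d}{dm}\ell(\gamma(m))\Big|_{m=0}.$$

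*Proof.* Take $v_*=\gamma(0)$. For small $\delta$,
$$J(\delta)=\max_{v\in\mathcal U}\big\{\langle\ell_*-\ell(v),\delta\rangle-(D(v)-D_*)\big\}.$$
A maximizer $v$ has $D(v)-D_*=O(|\delta|)$, so $m:=m(v)$ tends to $0$ with $\delta$. Strong convexity on the level set gives $D(v)\ge D(\gamma(m))+c|v-\gamma(m)|^2$. Replacing $v$ by $\gamma(m)$ therefore lowers the objective by at most $\max_e\{C|\delta|e-ce^2\}=O(|\delta|^2)$.

On the curve, the objective is
$$-m\langle\dot\ell,\delta\rangle-A|m|^q+o(|m||\delta|+|m|^q).$$
It is negative unless $m=O(|\delta|^{\beta-1})$, and in that range the error is $o(|\delta|^\beta)$. Maximizing the first two terms gives $H$.

Finally, $-\langle\dot\ell,X\rangle$ is the score of an excursion at $m=0$. Under $\gamma(0)$, it is a sum of martingale differences. These are not all zero, because $\gamma'(0)\ne0$, so the score is not constant. The same excursions are possible under $M$, hence $\mathbb EH(G)>0$. ∎

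## 4. An example with two states

Let the states be home and one other state. The action *stay* has mean reward $\frac12$. The two remaining pairs each have mean reward $\frac14$, and each changes the state with probability $\frac15$. The transitions of these two pairs are unknown, so the space is strong.

**Theorem 4.** *This model has $K=1/\log(27/16)\approx1.911$ and second order exponent $\frac13$. With $\xi$ a standard normal variable, the constant is*
$$\kappa=\tfrac34\,(9/31)^{1/3}K^{4/3}\,\mathbb E|\xi|^{4/3}\approx0.979.$$

Confusing models agree with $M$ on *stay*. So the lower bound also holds, with the same $K$, when all transitions are unknown.

*Proof.* An excursion visits each of its two pairs once on average, so $\Delta=\frac12$. Take for $\mathcal U$ the alternatives of full support. Write the probability of leaving home as $\rho(1-m)$ and that of leaving the other state as $\rho(1+m)$, where $|m|<1$. Write the corresponding mean rewards as $\frac{1+y_0}2$ and $\frac{1+y_1}2$. Being an alternative means
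$$(1+m)y_0+(1-m)y_1\ge0.\tag{5}$$
The level sets of $m$ are convex. We have
$$D(v)=2\,\mathrm{kl}(\tfrac14,\tfrac12)+P(\rho,m)+\varphi(y_0)+\varphi(y_1),$$
where
$$P(\rho,m)=2\,\mathrm{kl}(\tfrac15,\rho)-\tfrac15\log(1-m^2)-\tfrac45\log\Big(1-\frac{\rho^2m^2}{(1-\rho)^2}\Big),$$
$$\varphi(y)=-\tfrac14\log(1+y)-\tfrac34\log(1-y).$$

**STEP 1.** *Tilting the transitions costs at least $m^2/4+m^4/14$.*

Put $e=\rho-\frac15$. By convexity, $\rho^2/(1-\rho)^2\ge\frac1{16}+\frac{25}{32}e$. Using Pinsker's inequality and the series of the logarithm,
$$P\ge4e^2+\frac{m^2}5+\frac{m^4}{10}+\frac{m^2}{20}+\frac58m^2e\ge\frac{m^2}4+\Big(\frac1{10}-\frac{25}{1024}\Big)m^4\ge\frac{m^2}4+\frac{m^4}{14}.$$

**STEP 2.** *The tilt saves at most $m^2/4$ on the rewards.*

By symmetry, take $m\ge0$. Let $\chi(t):=\max_y\{ty/2-\varphi(y)\}$, so that $\chi(1)=0$. By (5),
$$\varphi(y_0)+\varphi(y_1)\ge-\chi(1+m)-\chi(1-m).$$
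The maximizer $y(t)=2\chi'(t)$ solves $2y=t-1-ty^2$. For $t=1\pm m$, this gives
$$t\,y(t)^2=\frac{m^2t}{(1+\sqrt{t+m^2})^2}.$$
For fixed $m$, the right side increases with $t$. Hence $y(1+m)-y(1-m)\le m$. Integrating in $m$ gives $\chi(1+m)+\chi(1-m)\le m^2/4$.

Steps 1 and 2 show that $D_*=2\,\mathrm{kl}(\frac14,\frac12)=\frac12\log\frac{27}{16}$ and that $D(v)\ge D_*+m^4/14$.

**STEP 3.** *The valley.*

On a level set, the minimizer saturates (5) and is smooth in $m$ by the implicit function theorem. The expansion of $P$ is
$$\tfrac14m^2+\tfrac{25}4e^2+\tfrac58m^2e+\big(\tfrac1{10}+\tfrac1{640}\big)m^4+\cdots.$$
Its minimum is $\frac14m^2+\frac{11}{128}m^4+O(m^6)$, attained at $e=O(m^2)$.

With $y_0=\theta(1-m)$ and $y_1=-\theta(1+m)$, the reward part is
$$-\theta m+\theta^2(1+m^2)-\theta^3m+\tfrac12\theta^4+\cdots.$$
Its minimum is $-\frac14m^2+\frac5{32}m^4+O(m^6)$, attained at $\theta=\frac m2+O(m^3)$. So Proposition 3 applies with $q=4$ and $A=\frac{31}{128}$.

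A step from home with reward $R$ contributes $R-\frac14-\frac54\mathbf 1\{\text{the state changes}\}$ to the score. A step from the other state contributes the same expression with the opposite sign. The indicators cancel over an excursion, so under $M$ the score has variance $2\cdot\frac3{16}=\frac38$. Therefore
$$\mathbb EH(G)=\tfrac34\big(\tfrac{32}{31}\big)^{1/3}\big(\tfrac38\big)^{2/3}\,\mathbb E|\xi|^{4/3}.$$
Since $D_*=1/(2K)$, Theorem 1 gives the stated $\kappa$. ∎

This model sits at a phase transition. If $\frac15$ is replaced by $p<\frac15$, the coefficient of $m^2$ becomes $\frac p{1-p}-\frac14<0$. Critical models then come in mirror pairs, and the exponent is $\frac12$ by Corollary 2.

## 5. Infinitely many second order exponents

### 5.1 Coins that imitate a parabola

Flatter valleys require the cost of tilting to match the saving to higher order. We obtain this by spreading the tilt over several biased coins. Given weights $w_i>0$ and biases $p_i\in(0,1)$ for $1\le i\le k-1$, put
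$$\Psi(m):=\inf\Big\{\sum_iw_i\,\mathrm{kl}(p_i,u_i):\sum_iw_i(u_i-p_i)=m\Big\}.$$
The coins are **symmetric** if $w_{k-i}=w_i$ and $p_{k-i}=1-p_i$.

**Lemma 5.** *For every $k\ge2$, there are $\eta,\underline w>0$ with the following property. Let $\Theta$ be smooth and even, with $\Theta(0)=0$ and $\|\Theta-3m^2\|_{C^{2k}[-1,1]}<\eta$. Then there are symmetric coins, with $w_i\ge\underline w$ and $\sum_iw_i<1$, such that*
$$\Psi(m)-\Theta(m)\ge c\,m^{2k}\quad\text{for }|m|\le\tfrac12,$$
*and $(\Psi(m)-\Theta(m))/m^{2k}$ has a finite limit at $0$.*

The proof is in Appendix B. The biases come from the nodes of a Gauss-Lobatto quadrature rule.

### 5.2 The main result

**Theorem 6.** *For every $k\ge2$, there is a strong product space with $k+3$ states that contains a model with second order exponent $\frac{k-1}{2k-1}$.*

*Proof.* The states are home, coins $0,\dots,k-1$, and two rooms $+$ and $-$. The parameters $\varepsilon,g,B,w_i,p_i$ are chosen in Step 2, with symmetric coins. Put
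$$\sigma:=\sqrt{g(1-g)},\qquad\lambda:=\sqrt{3/(2\varepsilon)},\qquad r:=g-\lambda\sigma/\sqrt B.$$

| Pair | Mean reward | Transition in $M$ | Transition known? |
|---|---|---|---|
| *stay* | $g$ | home | yes |
| *go* | $1/2$ | coin $i\ge1$ with probability $\varepsilon w_i$, otherwise coin $0$ | yes |
| coin $0$ | $1/2$ | each room with probability $1/2$ | yes |
| coin $i\ge1$ | $1/2$ | room $+$ with probability $p_i$, otherwise room $-$ | no |
| each room | $r$ | home with probability $1/B$, otherwise the same room | yes |

We will have $g>\frac12$, so *go* is sub-optimal. By symmetry, an excursion spends $B/2$ steps in each room on average.

**STEP 1.** *Reduction to one variable.*

Let $\mathcal U$ be the alternatives with the same support as $M$. If their coins have biases $u_i$, put $m:=\sum_iw_i(u_i-p_i)\in[-\frac12,\frac12]$. The rooms are then entered with probabilities $\frac12\pm\varepsilon m$. For fixed $m$, the condition $g_{\rm go}\ge g$ is linear in the rewards, so the level sets of $m$ are convex.

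At the minimum of $D$ on a level set, this condition is saturated. By convexity, *go* and all the coins then share one mean reward $\rho$. The minimum is thus $\varepsilon\Psi(m)+\Xi(m)$, where
$$\Xi(m):=\min\Big\{2\,\mathrm{kl}(\tfrac12,\rho)+\tfrac B2\sum_\pm\mathrm{kl}(r,r_\pm)\ :\ 2(\rho-g)+B\sum_\pm(\tfrac12\pm\varepsilon m)(r_\pm-g)=0\Big\}.$$
The function $\Xi$ is even and does not depend on the $w_i$ or the $p_i$.

**STEP 2.** *Choice of parameters.*

Fix $\varepsilon\le\frac14$ and $g$. Substitute $r_\pm=r+\sigma y_\pm/\sqrt B$ and divide the constraint by $\sigma\sqrt B$. The objective and the constraint extend analytically to $B^{-1/2}=0$, where the problem becomes
$$\min\Big\{2\,\mathrm{kl}(\tfrac12,\rho)+\tfrac14(y_+^2+y_-^2):\sum_\pm(\tfrac12\pm\varepsilon m)y_\pm=\lambda\Big\}=\frac{3}{4\varepsilon(1+4\varepsilon^2m^2)}.$$
This problem is strongly convex with one non-zero linear constraint. The implicit function theorem, applied to its optimality conditions, shows that $\Xi$ converges to this value with all its derivatives on $[-1,1]$. Hence, as $B\to\infty$,
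$$\Theta(m):=\frac{\Xi(0)-\Xi(m)}{\varepsilon}\longrightarrow\frac{3m^2}{1+4\varepsilon^2m^2}\quad\text{in }C^{2k}[-1,1].$$

Take $\eta,\underline w$ from Lemma 5, and choose in this order:

1. $\varepsilon$ so small that the limit above is within $\eta/2$ of $3m^2$;
2. $g\in(\frac12,1)$ such that $\varepsilon\underline w\,\mathrm{kl}(\frac12,g)>1/\varepsilon$;
3. $B$ so large that $r>0$, $\Xi(0)<1/\varepsilon$, and $\Theta$ is within $\eta$ of $3m^2$;
4. the coins given by Lemma 5 for this $\Theta$.

The minimum of $D$ on a level set is now $\Xi(0)+\varepsilon(\Psi-\Theta)(m)$.

**STEP 3.** *New transitions do not help.*

Let $v$ minimize $I(x)$. As $x\to\bar x$, we have $D(v)\to D_*\le\Xi(0)$. So $D(v)<1/\varepsilon$ for $x$ near $\bar x$. An excursion of $M$ visits *go* and each coin with probability at least $\varepsilon\underline w$. By the choice of $g$, their mean rewards in $v$ are therefore below $g$.

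Let $V(s)$ be the expected sum of $R_t-g$ in $v$, from the state $s$ until home is reached, with $V(\text{home})=0$. Rewards at coins are below $g$, so every coin has value at most $\max\{V(+),V(-),0\}$. A whole excursion has non-negative value and its first step has negative value. Hence $\max\{V(+),V(-)\}>0$, and the better room has the largest value of all states.

At every coin, move all the probability placed outside the rooms to the better room. No value decreases, so the result is an alternative. No coordinate of $\ell$ increases, so it is still a minimizer. It belongs to $\mathcal U$.

**STEP 4.** *Conclusion.*

By Step 3 and Lemma 5, $D_*=\Xi(0)$, and conditions 1 and 3 of Proposition 3 hold with $q=2k$. The minimizer $\gamma(m)$ is smooth near $0$ by the implicit function theorem. Since $m$ is an affine function of $\gamma(m)$, we have $\gamma'(0)\ne0$. Proposition 3 gives the exponent $\frac{k-1}{2k-1}$. ∎

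### 5.3 Every exponent in general product spaces

Without the strong structure, a valley can be drawn by hand.

**Proposition 7.** *Under Assumptions 1 and 2, the set of second order exponents is exactly $(0,\frac12]$.*

*Proof.* Corollary 2 excludes larger exponents, and Section 4 provides $\frac12$. Fix a real number $q>2$.

Let *go* lead to one of three states, each of which returns home by a known transition. In $M$, the transition law $p$ of *go* is uniform. The three states have distinct mean rewards $r_i$, and all mean rewards on $\mathcal Z_{\rm go}$ are below that of *stay*.

For a law $u$ on these three states, let $F(u)$ be the minimum of $D$ over the rewards that make $u$ an alternative. The function $F$ and its minimizer are smooth near $p$. At $u=p$, the minimizing rewards satisfy $r_i'-r_i=\nu r_i'(1-r_i')$ for a multiplier $\nu>0$, so they are distinct. The derivative of $F$ in a tangent direction $e$ is $-\nu\sum_ie_ir_i'$. Thus $\nabla F(p)\ne0$.

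Choose $u^0$ near $p$ with $F(u^0)<F(p)$ and $\nabla F(u^0)\ne0$. The simplex has dimension two, so we can complete $F$ into local coordinates $(m,F)$ with $m(u^0)=0$. Let $\mathcal P_{\rm go}$ consist of $p$ and a short closed arc of the curve $F=F(u^0)+|m|^q$ around $u^0$.

Alternatives with transition law $p$ have $D(v)\ge F(p)>D_*$, so they are not minimizers for $x$ near $\bar x$. Proposition 3 applies to the others. As $q$ varies, $\frac{q-2}{2q-2}$ covers $(0,\frac12)$. ∎

## 6. Open directions

For uniformly consistent learners, the remainder in the theorem of Boone (2025) cannot be improved to $O((\log T)^\alpha)$ for any $\alpha<\frac12$. Nor does any finite list of rates describe the optimal remainder. Two questions remain.

**The exact set of exponents.** In strong spaces we have obtained $\frac13,\frac25,\frac37,\dots$ and $\frac12$, all at specially tuned models. We do not know whether other exponents occur there.

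**Several doors.** Our lower bounds carry over to larger ambient spaces that have the same $K(M)$, but our upper bounds use Assumption 2. With several exploratory actions, a learner may offset a fluctuation by changing its exploration measure. The counterpart of Theorem 1 in that setting is left open.

## Appendix A. Proof of Theorem 1

Draw in advance the excursions of both actions and the learner's random seed. Let $X_1,X_2,\dots$ be the count vectors of the $a$-excursions. Put $S_j:=X_1+\dots+X_j$ and $W_j:=S_j-j\bar x$.

### A.1 The crossing time

For large $h$, put $n:=h/D_*$ and $j_\pm:=\lfloor n\pm n^{2/3}\rfloor$, and define
$$\tau_h:=\min\big\{j_+,\ \inf\{j:I(S_j)\ge h\}\big\}.$$
Let $\mathcal E_h$ be the event that $|W_j|\le n^{3/5}$ and $|X_j|\le\log^2n$ for all $j\le j_+$. Since $X$ has exponential tails, $\mathbb P(\mathcal E_h^c)$ decays faster than any power of $n$.

On $\mathcal E_h$, for $h$ large:

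- **(a)** for $j\le j_-$, we have $I(S_j)\le\langle\ell_*,S_j\rangle\le jD_*+Cn^{3/5}<h$;
- **(b)** for $j_-\le j\le j_+$, we have $|S_j/j-\bar x|\le Cn^{-2/5}$;
- **(c)** $\tau_h>j_-$ and $h\le I(S_{\tau_h})\le h+C\log^2n$.

For (c), use (b) and the Lipschitz property of $I$. They give $I(S_{j_+})\ge j_+D_*-Cn^{3/5}\ge h$, and they bound the last increment.

**Lemma 8.** *Under (4), $D_*\,\mathbb E\tau_h=h+(\mathbb EH(G)+o(1))\,n^{\alpha}$.*

*Proof.* Write $\tau=\tau_h$. Wald's identity gives $D_*\mathbb E\tau=\mathbb E\langle\ell_*,S_\tau\rangle$. By the Cauchy-Schwarz inequality, $\mathcal E_h^c$ contributes $o(1)$. On $\mathcal E_h$,
$$\begin{aligned}\langle\ell_*,S_\tau\rangle&\overset{(\dagger)}=I(S_\tau)+\tau J(W_\tau/\tau)\\&\overset{(\ddagger)}=h+O(\log^2n)+n^\alpha\Big(H\big(W_\tau/\sqrt n\big)+o(1)\,\big|W_\tau/\sqrt n\big|^\beta\Big),\end{aligned}$$
where $(\dagger)$ uses the homogeneity of $I$, and $(\ddagger)$ uses (b), (c) and (4). The $o(1)$ is deterministic.

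By optional stopping, $\mathbb E|W_{j_+}-W_\tau|^2\le C\,\mathbb E[j_+-\tau]=O(n^{2/3})$. So $W_\tau/\sqrt n$ converges in law to $G$ and is bounded in $L^2$. As $\beta<2$, its $\beta$-th power is uniformly integrable, and we may take expectations. ∎

By (2) and Lemma 8, it suffices to compare $\mathbb EN$ with $\mathbb E\tau_h$, up to $O(1)$, for levels $h=\log T+O(\log\log T)$. Write $\Lambda:=\log T$.

### A.2 The lower bound

**STEP 1.** *A finite set of alternatives.*

Take a $1/\Lambda$-net of $\mathcal V$, and replace each of its points $v$ by $v^{1/\Lambda}$. The resulting set $\mathcal F$ has at most $\Lambda^C$ elements. They all lie in the fixed compact set $\{v^\theta:v\in\mathcal V,\ \theta\le\frac12\}$.

By (3), the action $a$ is optimal in each of them, with gain gap at least $c/\Lambda$. Also by (3), every $v\in\mathcal V$ has a partner $v'\in\mathcal F$ with $\ell(v')\le\ell(v)+C/\Lambda$.

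**STEP 2.** *The learner must reject all of them.*

Let $v\in\mathcal F$. By (1) and uniform consistency, the excursions of the other action started by time $T$ have expected total length at most $\Lambda^C$ under $v$. The first $2\Lambda/D_*$ excursions of $a$ have expected total length $O(\Lambda)$. If $N\le2\Lambda/D_*$, these two lengths add up to at least $T$. Markov's inequality gives
$$\mathbb P_v(N\le2\Lambda/D_*)\le\Lambda^C/T.$$

Reveal the $a$-excursions one at a time, with all other randomness known from the start. That other randomness has the same law under $M$ and $v$. In this filtration, $N$ is a stopping time, and the log-likelihood ratio at $N$ is $\langle\ell(v),S_N\rangle$. With $h':=\Lambda-C_1\log\Lambda$ and $C_1$ large enough, a change of measure and a union bound give
$$\mathbb P_M\Big(N\le2\Lambda/D_*,\ \min_{v\in\mathcal F}\langle\ell(v),S_N\rangle\le h'\Big)\le|\mathcal F|\,e^{h'}\frac{\Lambda^C}{T}\le\frac1\Lambda.\tag{6}$$

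**STEP 3.** *Comparison with the crossing time.*

Put $h:=h'-\log\Lambda$. Suppose that $\mathcal E_h$ holds and that $N<\tau_h$. Then some $v\in\mathcal V$ has $\langle\ell(v),S_N\rangle<h$. If $N\le j_-$, this follows from (a). Otherwise, it follows from (b) and $I(S_N)<h$.

Since $|S_N|=O(\Lambda)$, the partner of $v$ has log-likelihood ratio at most $h+O(1)\le h'$. So the event in (6) occurs. Hence $\mathbb P_M(N<\tau_h)\le2/\Lambda$, and
$$\mathbb EN\ge\mathbb E\tau_h-2j_+/\Lambda=\mathb E\tau_h-O(1).\qquad∎$$

### A.3 The upper bound

Call $t$ a **failure** if $M\notin\mathcal C_b(t)$ for some $b$. The ratio $Q_b(t)/L_b(t;M)$ is a non-negative supermartingale starting at $1$. By Ville's inequality, a failure occurs at or after time $t$ with probability at most $2/\Gamma(t)$. In particular, the expected number of failures is bounded by an absolute constant.

Let $\hat L$ be the likelihood of $s$ observed outcomes under their own empirical frequencies, and put $d:=|\mathcal Z||\mathcal O|$. At each pair, Laplace's rule gives equal mass to all count vectors with a given total. Hence
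$$Q\ge\hat L\,(1+s)^{-d}.\tag{7}$$

**STEP 1.** *The number of sub-optimal excursions.*

Suppose that the $(j+1)$-th $a$-excursion starts at a time $t\le T$ that is not a failure. The index of $a$ is then at least $g^*(M)$. By (7), every $v\in\mathcal C_a(t)$ satisfies
$$\langle\ell(v),S_j\rangle\le\log\Gamma(T)+d\log(1+|S_j|).$$
Take such $v$ with $g_a(v)$ approaching the index, set it equal to $M$ outside $\mathcal Z_a$, and apply (3) with $\theta\to0$. We obtain
$$I(S_j)\le\log\Gamma(T)+d\log(1+|S_j|).\tag{8}$$

Put $h:=\log\Gamma(T)+2d\log\Lambda$. On $\mathcal E_h$, inequality (8) is false at $j=\tau_h$, by (c). So $N\le\tau_h$, unless $\mathcal E_h$ fails or a failure occurs after time $j_-$. This exceptional event has probability $O(1/n)$.

In all cases,
$$N\le2n+1+\#\{\text{failures}\}+\#\{j>2n:\text{(8) holds}\}.$$
For $j>2n$, we have $\log\Gamma(T)<jD_*/2$. For large $T$, (8) then forces $S_j/j$ out of a fixed neighborhood of $\bar x$, which has probability exponentially small in $j$. The last two terms therefore have bounded expectation, and
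$$\mathbb EN\le\mathbb E\tau_h+(2n+1)\,O(1/n)+O(1)=\mathbb E\tau_h+O(1).$$

**STEP 2.** *Uniform consistency.*

Let $M$ range over a compact set, on which all the constants below are uniform. If $a$ is chosen at a time $t\le T$ that is not a failure, some $v\in\mathcal C_a(t)$ has $g_a(v)-g_a(M)\ge\Delta_g/2$.

Let $h_a$ be the bias of always playing $a$ in $M$. Its span is bounded on the compact set. Averaging its Poisson equation under the stationary law of $v$ gives
$$|g_a(v)-g_a(M)|\le(1+\mathrm{sp}(h_a))\max_{z\in\mathcal Z_a}|v(z)-M(z)|.$$
So $|v(z)-M(z)|\ge c\Delta_g$ for some $z\in\mathcal Z_a$.

Both $M$ and $v$ belong to $\mathcal C_a(t)$. By (7), each of them satisfies $N(z)\,\mathrm{KL}(\hat M(z)\|\cdot)\le C\log T$, where $\hat M(z)$ is the empirical law. Pinsker's inequality yields $N(z)\le C\log T/\Delta_g^2$.

Every $a$-excursion visits $z$ with probability at least $c$. Summing over $z$ and adding the failures, we get $\mathbb EN\le C\log T/\Delta_g^2$. By (2), $\mathrm{Reg}(T;M)\le C\log T/\Delta_g$. ∎

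## Appendix B. Proof of Lemma 5

**STEP 1.** *The Legendre transform of one coin.*

For $s=1-2p\in(-1,1)$, let
$$\phi_s(t):=\max_u\{t(u-p)-\mathrm{kl}(p,u)\}.$$
This function is smooth in $(s,t)$. The maximizer solves $u-p=tu(1-u)$, and $\phi_s'(t)=u-p$. Solving the quadratic equation gives
$$2t\,\phi_s'(t)=f_t(s):=\sqrt{1-2st+t^2}-1+st\ \ge0.$$
For $|t|<1$, expand $f_t(s)=\sum_{j\ge2}P_j(s)t^j$. The binomial series shows that $P_j$ is a polynomial of degree exactly $j$, with the parity of $j$. It vanishes at $\pm1$, because $f_t(\pm1)=0$ for $|t|<1$.

Given coins $(w_i,s_i)$, put $\Phi:=\sum_iw_i\phi_{s_i}$. Then
$$\Psi(m)\ge tm-\Phi(t),\quad\text{with equality when }m=\Phi'(t).\tag{9}$$

**STEP 2.** *The exact parabola.*

Direct integration gives, for $t\ne0$,
$$\frac12\int_{-1}^1f_t(s)\,ds=\frac{t^2}3-\frac{(|t|-1)_+^3}{3|t|}.\tag{10}$$

We use the Gauss-Lobatto rule with $k+1$ points (Abramowitz and Stegun, 1964, formula 25.4.32). It has symmetric nodes $-1=s_0<\dots<s_k=1$ and symmetric positive weights $w_i$ summing to $1$. There is $c_k>0$ such that every $f\in C^{2k}[-1,1]$ satisfies
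$$\frac12\int_{-1}^1f-\sum_{i=0}^kw_if(s_i)=-c_kf^{(2k)}(\zeta)\quad\text{for some }\zeta\in(-1,1).\tag{11}$$
Let $\Phi_0$ be the function $\Phi$ associated with the $k-1$ interior nodes and their weights.

The $2k$-th derivative of $f_t$ in $s$ is a negative multiple of $t^{2k}(1-2st+t^2)^{1/2-2k}$. Combining (10), (11) and $f_t(\pm1)\ge0$, we get
$$2t\,\Phi_0'(t)<t^2/3\quad\text{for }|t|\notin\{0,1\}.$$
As $t\to0$, the endpoint terms vanish, and the difference between the two sides is asymptotic to a positive multiple of $t^{2k}$. Integrating, we obtain
$$t^2/12-\Phi_0(t)\ge c\,t^{2k}\quad\text{on }[-4,4],\tag{12}$$
and the left side is $O(t^{2k})$.

**STEP 3.** *Perturbing the parabola.*

For small $\eta$, the function $\Theta$ is strongly convex and its Legendre transform $\Theta^*$ is even and smooth on $[-4,4]$. Moreover, $\Theta^*\to t^2/12$ in $C^{2k}[-4,4]$ as $\eta\to0$.

We ask that $\Phi$ and $\Theta^*$ have the same Taylor coefficients in degrees $2,\dots,2k-1$:
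$$\frac1{2j}\sum_{i=1}^{k-1}w_iP_j(s_i)=\frac{(\Theta^*)^{(j)}(0)}{j!},\qquad2\le j\le2k-1.$$
These are $2k-2$ equations in $2k-2$ unknowns. The Lobatto coins solve them when $\Theta^*=t^2/12$.

The Jacobian at that solution is invertible. Otherwise, a non-zero combination of $P_2,\dots,P_{2k-1}$ would have a double zero at each interior node, as well as zeros at $\pm1$. That makes $2k$ zeros for a polynomial of degree below $2k$.

For small $\eta$, the inverse function theorem gives a unique nearby solution. Its weights are at least some fixed $\underline w>0$ and sum to less than $1$. The reflection $(w_i,s_i)\mapsto(w_{k-i},-s_{k-i})$ preserves the equations, so uniqueness makes the solution symmetric.

As $\eta\to0$, the function $\Theta^*-\Phi$ converges to $t^2/12-\Phi_0$ in $C^{2k}[-4,4]$. Both have vanishing derivatives at $0$ up to order $2k-1$. By Taylor's formula and (12), for $\eta$ small enough,
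$$\Theta^*(t)-\Phi(t)\ge c\,t^{2k}\quad\text{on }[-4,4].$$

**STEP 4.** *Back to $\Psi$.*

For $|m|\le\frac12$, put $t=\Theta'(m)$. Then $5|m|\le|t|\le4$. By (9),
$$\Psi(m)-\Theta(m)\ge\Theta^*(t)-\Phi(t)\ge c\,m^{2k}.$$
Near $0$, the functions $\Psi'$ and $\Theta'$ are the inverses of $\Phi'$ and $(\Theta^*)'$, whose Taylor expansions agree through degree $2k-2$. So $\Psi-\Theta$ is smooth and $O(m^{2k})$, and its quotient by $m^{2k}$ has a finite limit. ∎
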